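# Tight Relative Loss Bounds for Provisional Outcomes and Several Discount Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forster and Warmuth showed how to predict discounted sums of future reinforcement signals with a total square loss within $O(B^2n\ln T)$ of the best regularized linear predictor. Here $T$ is the number of trials, the instances are bounded and $n$-dimensional, and $B^2$ bounds the total squared error of the truncated sums available at any one trial. We determine how far this bound extends when the truncated sums are replaced by arbitrary provisional outcomes with the same error. Suppose that in each trial the vector of errors lies in a known subspace of dimension at most $J$. For instances of norm at most one, regularization parameter one and $T\ge16n$, the minimax relative loss is
$$\Theta\big(B^2\,n\ln(T/n)\,\min\{J,\ln(T/n)\}\big).$$
In general, therefore, the logarithm must be squared. The lower bound already holds for sums of at most $J$ ordinary discounted outcomes with different discount rates. The upper bound comes from a new second order algorithm. If $J$ is unrestricted, the instances are non-random and the error is bounded only in expectation, we also find the leading constant: for fixed $n$ the optimal expected relative loss is $(1+o(1))B^2n\ln^2T$.

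**Keywords:** on-line learning, temporal-difference learning, relative loss bounds, lower bounds, revised labels

## 1. Introduction

In temporal-difference learning the quantity to be predicted is a discounted sum of reinforcement signals that have not yet arrived. The learner holds only a list of provisional outcomes, namely the sums truncated at the present, and the whole list is revised in every trial. Forster and Warmuth (2003) proved that it can nevertheless compete with the best linear predictor at a cost that is logarithmic in the number of trials.

Their upper bounds for continuing and episodic tasks, and their lower bound for episodic tasks, carry three different factors. Up to a constant, each factor is the largest possible total squared error of the list. This suggests strengthening their theorem by assuming nothing but a bound on that error. We show that the strengthened theorem is false, even for sums of discounted outcomes, and that it becomes true at the price of exactly one more logarithm.

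We use the following model. There is a sequence of *outcomes* $y_1,y_2,\ldots\in\mathbb R$, which the learner does not observe. In trial $t$,

- an *instance* $x_t\in\mathbb R^n$ is revealed,
- a vector $m_t=(m_{t,1},\ldots,m_{t,t})$ of *provisional outcomes* and a linear subspace $V_t\subseteq\mathbb R^t$ are revealed,
- the learner chooses a *prediction* $\hat y_t\in\mathbb R$.

Write $u_{\le t}$ for the first $t$ components of a sequence $u$. The affine space $F_t=m_t+V_t$ describes what is known with certainty, and such knowledge is never lost:
$$y_{\le t}\in F_t,\qquad u\in F_{t+1}\ \Rightarrow\ u_{\le t}\in F_t. \tag{1.1}$$
The choice $V_t=\mathbb R^t$ for all $t$ is always allowed, and then the provisional outcomes are arbitrary. We call $\max_t\dim V_t$ the *rank* of the sequence. The *pending error* in trial $t$ is
$$D_t=\|y_{\le t}-m_t\|^2 .$$
For a fixed $a\ge0$ the *relative loss* is
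$$R_T=\sum_{t=1}^T(y_t-\hat y_t)^2-\min_{w\in\mathbb R^n}\Big(\sum_{t=1}^T(y_t-w\cdot x_t)^2+a\|w\|^2\Big).$$

Our main example is temporal-difference learning with $J$ discount rates $\gamma_1,\ldots,\gamma_J\in[0,1)$. After each prediction the learner sees $J$ reinforcement signals $r_t^{(1)},\ldots,r_t^{(J)}$. The outcomes are
$$y_t=\sum_{j=1}^Jy_t^{(j)},\qquad y_t^{(j)}=\sum_{k\ge t}\gamma_j^{k-t}r_k^{(j)},\qquad |y_t^{(j)}|\le Y_j, \tag{1.2}$$
where $Y_j>0$ and $0^0=1$. This is the weighted discounted criterion of Feinberg and Shwartz (1994). It arises, for instance, when several cash flows are discounted at different rates.

For this example let $m_{t,s}$ be the part of $y_s$ that comes from signals received before trial $t$. Then
$$y_s-m_{t,s}=\sum_{j=1}^J\gamma_j^{t-s}y_t^{(j)}\qquad(s\le t). \tag{1.3}$$
Let $V_t$ be spanned by the $J$ vectors $(\gamma_j^{t-s})_{s\le t}$. Then (1.1) holds and the rank is at most $J$. The case $J=1$ is the continuing model of Forster and Warmuth.

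Our main result concerns sequences of rank at most $J$ with $\|x_t\|\le X$ and $D_t\le B^2$ for all $t\le T$. If $a=X^2$ and $T\ge16n$, the best possible bound on $R_T$ is, up to absolute constants,
$$B^2\,n\ln\frac Tn\;\min\Big\{J,\ \ln\frac Tn\Big\}. \tag{1.4}$$
Thus the single logarithm of Forster and Warmuth relies on their model having bounded rank.

Sections 2 and 3 collect notation and earlier results. Section 4 introduces our algorithm and Section 5 bounds its relative loss. Section 6 treats the model (1.2) in terms of its own parameters. Section 7 shows that the rule of Forster and Warmuth can have relative loss of order $\sqrt T$ with bounded pending error and only two discount rates, one of them depending on $T$. The lower bounds, and with them (1.4), are proved in Section 8.

## 2. Notation and preliminaries

A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, $A^+$ is the pseudoinverse of $A$, and $e_i$ is the $i$-th unit vector. Let $Z_t$ be the matrix with rows $x_1',\ldots,x_t'$, and put
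$$A_t=aI+Z_t'Z_t,\qquad \Pi_t=Z_tA_t^+Z_t',\qquad h_t=x_t'A_t^+x_t .$$
We use the following facts.

- For $u\in\mathbb R^t$ we have $u'\Pi_tu=\max_w(2u'Z_tw-w'A_tw)$. Hence
$$\min_w\big(\|u-Z_tw\|^2+a\|w\|^2\big)=\|u\|^2-u'\Pi_tu. \tag{2.1}$$
- By (2.1) the eigenvalues of $\Pi_t$ lie in $[0,1]$. Taking $u=e_s$ in the maximum above, and using that $A_t-A_s$ is positive semi-definite, we get
$$(\Pi_t)_{ss}\le h_s\le1\qquad(s\le t). \tag{2.2}$$
- If $a>0$ and $\|x_t\|\le X$ for all $t$, then (Forster & Warmuth, 2003, Theorems 3.1 and 3.2(ii))
$$\sum_{t=1}^Th_t\le L:=n\ln\Big(1+\frac{TX^2}{an}\Big). \tag{2.3}$$
- For nonnegative $f,\phi\in L^2(0,\infty)$ (Hardy, Littlewood, & Pólya, 1952, Theorem 341),
$$\int_0^\infty\!\!\int_0^\infty\frac{f(\alpha)\phi(\beta)}{\max\{\alpha,\beta\}}\,d\alpha\,d\beta\le4\|f\|_2\|\phi\|_2. \tag{2.4}$$

Terms of the form $h\ln(C/h)$ are zero when $h=0$.

## 3. Known relative loss bounds

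In linear regression all past outcomes are known exactly. If $|y_t|\le Y$, the algorithm of Vovk (2001) and Azoury and Warmuth (2001) has $R_T\le Y^2\sum_th_t$. Versions that use a guess for the current outcome have also been studied, for example by Jacobsen and Cutkosky (2024).

For one discount rate, Schapire and Warmuth (1996) proved bounds that grow with the square root of the comparator's loss. Logarithmic bounds were obtained with the temporal least squares (TLS) algorithm. In our notation it predicts with
$$\hat y_t=C_Y\Big(\sum_{s<t}m_{t,s}\,x_s'A_t^+x_t\Big), \tag{3.1}$$
where $C_Y$ clips to $[-Y,Y]$.

**Theorem 3.1** (Forster & Warmuth, 2003, Theorems 6.1 and 7.1). *For one discount rate $\gamma<1$, outcomes in $[-Y,Y]$ and $a\ge0$, TLS has*
$$R_T\le Y^2\Big(1+\frac{4\gamma}{1-\gamma}\Big)\sum_{t=1}^Th_t.$$
*If the sums stop at the ends of episodes of length at most $\ell$, then $\gamma=1$ is allowed and the factor in parentheses becomes $1+4(\gamma+\cdots+\gamma^{\ell-1})$.*

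Both settings have rank one. The pending error is at most $B^2=Y^2/(1-\gamma^2)$ in the first and at most $B^2=Y^2(1+\gamma^2+\cdots+\gamma^{2\ell-2})$ in the second. In both cases the theorem gives $R_T\le8B^2\sum_th_t$. The episodic lower bound of that paper (Theorem 9.2, for $a=0$) is $(n-\varepsilon)B^2\ln\lfloor T/\ell\rfloor-O(1)$, with the same $B$.

Later work has dealt with delays and revisions. Weinberger and Ordentlich (2002) handle a fixed delay by interleaving copies of an algorithm. For linear regression with bounded labels delayed by at most $d\ge1$ trials, Qiu, Esposito, and Zhang (2025) obtain a bound of order $dn\ln T$, with an improvement when the total delay is small. In our model no outcome need ever become known, so these results do not apply.

The closest model is that of Bar-On and Mansour (2024), in which all past losses of $K$ actions may be revised in every trial. Their full-information bound has order $\sqrt{(T+D)\ln K}$, where $D$ adds up the errors of the cumulative losses over the trials. Flaspohler et al. (2021) prove related square-root bounds with hints for missing gradients. Neither result uses the curvature of the loss. We know of no earlier polylogarithmic bound that assumes only a bounded pending error, and of no earlier lower bound of the form (1.4).

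## 4. A new second order algorithm for provisional outcomes

Our algorithm does not treat the provisional outcomes as if they were correct. It considers every possible list of outcomes and charges each list for its distance from the provisional outcomes seen so far. It then follows the list that is worst for the learner after this charge. We call it the *penalized worst scenario* (PWS) algorithm.

### 4.1. Motivation of the PWS algorithm

We state the principle in a form that also serves in Section 6. A *scenario* is a sequence $u=(u_1,\ldots,u_t)$ with entries in $\mathbb R^\nu$. Its outcome $\bar u_s$ in trial $s$ is the sum of the components of $u_s$. Outside Section 6 we have $\nu=1$ and $\bar u=u$.

Suppose that in trial $t$ the learner knows a nonempty affine space $F_t$ of scenarios, and that these spaces satisfy the implication in (1.1). It chooses a nonnegative quadratic polynomial $\pi_t$ on $F_t$, the *penalty*. Define
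$$\Phi_t(u)=\sum_{s\le t}(\bar u_s-\hat y_s)^2-\min_w\big(\|\bar u-Z_tw\|^2+a\|w\|^2\big)-\sum_{s\le t}\pi_s(u_{\le s}).$$
By (2.1), the second order part of $\Phi_t$ is $\bar u'\Pi_t\bar u$ minus the second order parts of the penalties. So whether $\Phi_t$ is concave does not depend on the predictions. Note also that
$$G_t(u)=\Phi_t(u)-(\bar u_t-\hat y_t)^2$$
does not depend on $\hat y_t$.

**Lemma 4.1.** *Suppose that the penalties make every $\Phi_t$ concave on $F_t$. Let the learner predict with $\hat y_t=\bar u^*_t$, where $u^*$ maximizes $G_t$ on $F_t$. Then a maximizer exists in every trial, and $\Phi_t\le0$ on $F_t$ for all $t$.*

**Proof:** We use induction, starting from $\Phi_0=0$. An additional example cannot lower the minimum over $w$, and $\pi_t\ge0$. Hence
$$G_t(u)\le\Phi_{t-1}(u_{\le t-1})\le0\qquad(u\in F_t).$$
A quadratic polynomial that is bounded above on an affine space attains its maximum, so $u^*$ exists. The function $\Phi_t(u)=G_t(u)+(\bar u_t-\bar u_t^*)^2$ has the same value and the same gradient at $u^*$ as $G_t$. Thus $u^*$ is a stationary point of $\Phi_t$ on $F_t$. By concavity, $\Phi_t\le\Phi_t(u^*)=G_t(u^*)\le0$. □

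This use of a stationary point of an indefinite quadratic form comes from $H^\infty$ filtering (Hassibi, Sayed, & Kailath, 1999). It is also related to the last-step min-max derivation of Vovk's algorithm (Forster, 1999). Our task is to find penalties that ensure concavity and have a small sum. We take $\pi_t(u)=\lambda_t\|u-m_t\|^2$. Then $\Phi_t$ is concave if and only if
$$v'\Pi_tv\le\sum_{s\le t}\lambda_s\|v_{\le s}\|^2\qquad\text{for all }v\in V_t. \tag{4.1}$$
Every $\lambda_t\ge1$ satisfies (4.1). The algorithm in Table 1 chooses $\lambda_t$ greedily, subject to a floor.

*Table 1.* The PWS algorithm with parameters $a\ge0$ and $c\ge0$.

> In trial $t$:
>
> 1. Receive $x_t$, $m_t$ and $V_t$.
> 2. Let $\lambda_t$ be the smallest number with $\lambda_t\ge ch_t$ that satisfies (4.1).
> 3. Find $u\in m_t+V_t$ and $w\in\mathbb R^n$ that minimize
> $$\sum_{s\le t}(u_s-w\cdot x_s)^2+a\|w\|^2+\sum_{s\le t}\lambda_s\|u_{\le s}-m_s\|^2-\sum_{s<t}(u_s-\hat y_s)^2.$$
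> 4. Predict with $\hat y_t=u_t$.

Applying Lemma 4.1 to the true outcomes gives
$$R_T\le\sum_{t=1}^T\lambda_tD_t. \tag{4.2}$$
PWS does not clip, and it needs neither $B$ nor $T$. For linear regression we have $m_t=(y_1,\ldots,y_{t-1},0)$ and $V_t=\operatorname{span}\{e_t\}$. With $c=0$ we then get $\lambda_t=h_t$, and the prediction is Vovk's.

### 4.2. Implementation of the PWS algorithm

Step 2 is a symmetric eigenvalue problem and Step 3 is a linear system. In the model (1.2) their sizes do not grow with $t$.

To see this, parametrize $F_t$ as in (1.3) by guesses $\theta_j$ for the values $y_t^{(j)}$. The objective in Step 3 is a quadratic polynomial in the $n+J$ variables $(w,\theta)$. It is updated by substituting $r_{t-1}^{(j)}+\gamma_j\theta_j$ for $\theta_j$ and adding the new terms. Both sides of (4.1) are quadratic forms in $\theta$. The right side is updated in the same way, and the left side is computed from $A_t$ and the traces $\sum_{s\le t}\gamma_j^{t-s}x_s$. Thus a trial requires linear algebra in dimension $n+J$ only.

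## 5. Relative loss bounds for the PWS algorithm

By (4.2) it remains to bound $\sum_t\lambda_t$. Put $\Lambda_{s,k}=\lambda_s+\cdots+\lambda_k$, and call trial $k$ *tight* if $\lambda_k>ch_k$. For a tight trial $k$, all $\Lambda_{s,k}$ with $s\le k$ are positive. The first lemma gives each tight trial a witness. The second limits how strongly the witnesses of different trials can be aligned.

**Lemma 5.1.** *For every tight trial $k$ there are $v^k\in V_k$ and $g^k\in\mathbb R^k$ with*
$$g^k\cdot v^k=1,\qquad\sum_{t\le k}\lambda_t\|v^k_{\le t}\|^2=\sum_{s\le k}\Lambda_{s,k}(v^k_s)^2=1,\qquad\|g^k\|\le1,\qquad(g_s^k)^2\le h_s.$$

**Proof:** Since the floor is not active, $\lambda_k$ is the maximum of $v'\Pi_kv-\sum_{t<k}\lambda_t\|v_{\le t}\|^2$ over the unit vectors $v\in V_k$. For a maximizer, (4.1) is an equality, and both sides are positive because $\lambda_k>0$. Scale the maximizer so that both sides equal one, and call the result $v^k$.

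Let $g^k=\Pi_kv^k$. Then $g^k\cdot v^k=1$, and $\|g^k\|^2\le(v^k)'\Pi_kv^k=1$. The Cauchy-Schwarz inequality for the form $\Pi_k$ and (2.2) give $(g_s^k)^2\le(\Pi_k)_{ss}\le h_s$. □

**Lemma 5.2.** *Let $c>0$ and $t\le T$. Let $K_t$ be the matrix with one row for each $s\le t$, one column for each tight $k\in\{t,\ldots,T\}$, and entries $g_s^k\sqrt{\lambda_k}/\Lambda_{s,k}$. Then the spectral norm of $K_t$ is at most $4/\sqrt c$.*

**Proof:** We have $(g_s^k)^2\le h_s\le\lambda_s/c$ and $\Lambda_{s,k}\ge\max\{\Lambda_{s,t},\Lambda_{t,k}\}$. So for all vectors $p$ and $q$,
$$|p'K_tq|\le\frac1{\sqrt c}\sum_{s,k}\frac{|p_s||q_k|\sqrt{\lambda_s\lambda_k}}{\max\{\Lambda_{s,t},\Lambda_{t,k}\}}.$$
Rows with $\lambda_s=0$ vanish and can be dropped. Let $f=|p_s|/\sqrt{\lambda_s}$ on the disjoint intervals $(\Lambda_{s,t}-\lambda_s,\Lambda_{s,t}]$. Let $\phi=|q_k|/\sqrt{\lambda_k}$ on the disjoint intervals $(\Lambda_{t,k}-\lambda_k,\Lambda_{t,k}]$. Both functions are zero elsewhere. The double sum is at most the integral in (2.4), while $\|f\|_2\le\|p\|$ and $\|\phi\|_2\le\|q\|$. □

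**Theorem 5.1.** *Let $a\ge0$ and consider any sequence that satisfies (1.1). The PWS algorithm has $R_T\le\sum_{t\le T}\lambda_tD_t$, and its weights obey the following bounds.*

(i) *If $c=0$ and every $V_t$ is replaced by $\mathbb R^t$, then for all $M>1$,*
$$\sum_{t=1}^T\lambda_t\le\frac M{M-1}\sum_{t=1}^Th_t\ln\frac{eM}{h_t}.$$

(ii) *If the rank is at most $J\ge1$ and $c=32J$, then*
$$\sum_{t=1}^T\lambda_t\le64J\sum_{t=1}^Th_t.$$

**Proof:** The first claim is (4.2).

(i) Taking $v=e_t$ in (4.1) shows that $\lambda_t\ge h_t$. Let $k$ be tight. By Lemma 5.1 and the Cauchy-Schwarz inequality,
$$1=(g^k\cdot v^k)^2\le\sum_{s\le k}\frac{(g_s^k)^2}{\Lambda_{s,k}}\le\frac1M+\sum_{s\le k:\ \Lambda_{s,k}\le M}\frac{h_s}{\Lambda_{s,k}}.$$
Here we used $\|g^k\|\le1$ for the terms with $\Lambda_{s,k}>M$. Multiply by $\lambda_k$ and sum over the tight $k\le T$. All other trials have $\lambda_k=0$, so
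$$\Big(1-\frac1M\Big)\sum_{k\le T}\lambda_k\le\sum_{s\le T:\ h_s>0}h_s\sum_{s\le k\le T:\ \Lambda_{s,k}\le M}\frac{\lambda_k}{\Lambda_{s,k}}.$$
In the inner sum the term $k=s$ equals one, and each later term is at most $\ln(\Lambda_{s,k}/\Lambda_{s,k-1})$. Since $\Lambda_{s,s}\ge h_s$, the inner sum is at most $1+\ln(M/h_s)$.

(ii) Let $Q_t$ be the orthogonal projection of $\mathbb R^t$ onto $V_t$. For tight $k$ and $t\le k$, let $q_{t,k}\in\mathbb R^t$ have the components $g_s^k/\Lambda_{s,k}$. Taking differences in (1.1) shows that $v^k_{\le t}\in V_t$. Therefore
$$1=\sum_{s\le k}\frac{g_s^kv_s^k}{\Lambda_{s,k}}\sum_{t=s}^k\lambda_t=\sum_{t\le k}\lambda_t\,q_{t,k}\cdot v^k_{\le t}=\sum_{t\le k}\lambda_t\,(Q_tq_{t,k})\cdot v^k_{\le t}.$$
Because $\sum_{t\le k}\lambda_t\|v^k_{\le t}\|^2=1$, the Cauchy-Schwarz inequality gives
$$1\le\sum_{t\le k}\lambda_t\|Q_tq_{t,k}\|^2.$$
Multiply by $\lambda_k$ and sum over the tight $k\le T$. The vectors $\sqrt{\lambda_k}\,q_{t,k}$ are the columns of $K_t$, so
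$$\sum_{k\le T\text{ tight}}\lambda_k\le\sum_{t\le T}\lambda_t\|Q_tK_t\|_F^2,$$
where $\|\cdot\|_F$ is the Frobenius norm. The matrix $Q_tK_t$ has rank at most $J$. By Lemma 5.2, $\|Q_tK_t\|_F^2\le16J/c=1/2$.

Thus the tight trials carry at most half of $\sum_{t\le T}\lambda_t$. The other trials carry at most $c\sum_{t\le T}h_t$. □

The idea behind (ii) was suggested by Glover's (1984) bound on the $H^\infty$ norm of a time-invariant system in terms of the sum of its Hankel singular values. In our setting the subspaces vary arbitrarily and the weights must be chosen on-line.

### 5.1. Worst case relative loss bounds

**Corollary 5.1.** *Let $a>0$, and suppose that $\|x_t\|\le X$ and $D_t\le B^2$ for $t\le T$. Let $L$ be given by (2.3). With the setting of Theorem 5.1(i), if $L\le T$, then*
$$R_T\le\frac M{M-1}B^2L\ln\frac{eMT}L\qquad\text{for all }M>1. \tag{5.1}$$
*If the rank is at most $J$, the setting of Theorem 5.1(ii) gives*
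$$R_T\le64JB^2L. \tag{5.2}$$

**Proof:** Let $z=\sum_th_t\le L$. By concavity, $\sum_th_t\ln(eM/h_t)\le z\ln(eMT/z)$. The right side increases with $z$ on $(0,MT]$. Now apply Theorem 5.1. □

### 5.2. Average case relative loss bound

In the setting of Theorem 5.1(i) the weights depend only on the instances. So we can take expectations in (4.2) when the instances are not random.

**Corollary 5.2.** *Let $a>0$ and $L\le T$. Suppose that the instances are non-random with $\|x_t\|\le X$, and that the outcomes and provisional outcomes are random with $\mathrm E D_t\le B^2$ for $t\le T$. Then (5.1) holds for $\mathrm ER_T$. In particular, for fixed $n$, $a$ and $X$, the choice $M=\ln T$ gives*
$$\mathrm ER_T\le(1+o(1))\,B^2n\ln^2T\qquad(T\to\infty).$$

Theorem 8.2 shows that the constant one cannot be lowered.

## 6. Several discount rates

For the model (1.2) it is also natural to ask for a bound in terms of the $\gamma_j$ and $Y_j$. The relevant quantity is
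$$S=\sum_{j=1}^J\frac{Y_j}{\sqrt{1-\gamma_j}}. \tag{6.1}$$

**Theorem 6.1.** *In the model (1.2) with $a\ge0$, a learner that knows the $\gamma_j$ and $Y_j$ can guarantee*
$$R_T\le2S^2\sum_{t=1}^Th_t.$$

**Proof:** We apply Lemma 4.1 with $\nu=J$. Let $F_t$ consist of the scenarios with $u_s^{(j)}=r_s^{(j)}+\gamma_ju_{s+1}^{(j)}$ for all $s<t$ and all $j$. Put
$$p_j=\frac{Y_j}{S\sqrt{1-\gamma_j}},\qquad\zeta_{t,j}=\sum_{s\le t}\gamma_j^{t-s}\sqrt{h_s},\qquad\lambda_{t,j}=\zeta_{t,j}^2-\gamma_j^2\zeta_{t-1,j}^2\ge0,$$
and use the penalty $\pi_t(u)=\sum_j\lambda_{t,j}(u_t^{(j)})^2/p_j$.

A direction $v$ in $F_t$ has the form $v_s^{(j)}=\gamma_j^{t-s}\theta_j$. By the triangle inequality, (2.2) and $\sum_jp_j=1$,
$$\bar v'\Pi_t\bar v\le\Big(\sum_{s\le t}|\bar v_s|\sqrt{h_s}\Big)^2\le\Big(\sum_j|\theta_j|\zeta_{t,j}\Big)^2\le\sum_j\frac{\theta_j^2\zeta_{t,j}^2}{p_j}=\sum_{s\le t}\pi_s(v_{\le s}).$$
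The last equality is a telescoping sum. Hence $\Phi_t$ is concave, and Lemma 4.1 gives $R_T\le\sum_j(Y_j^2/p_j)\sum_{t\le T}\lambda_{t,j}$.

Finally, $2\sqrt{h_sh_t}\le h_s+h_t$ implies
$$\sum_{t\le T}\lambda_{t,j}=\sum_{t\le T}h_t+2\sum_{s<t\le T}\gamma_j^{t-s}\sqrt{h_sh_t}\le\frac{1+\gamma_j}{1-\gamma_j}\sum_{t\le T}h_t.$$
Insert the value of $p_j$ and use $1+\gamma_j\le2$. □

For fixed parameters, bounded instances, $a>0$ and large $T$, Theorem 8.1 shows that the order $S^2n\ln T$ is optimal. The $j$-th signal alone would cost a multiple of $Y_j^2n\ln T/(1-\gamma_j)$. So when outcomes are added, the square roots of their optimal relative losses add, up to constants. For well separated discount rates, on the other hand, the pending errors themselves add, up to constants. This difference is the source of the factor $J$ in (1.4).

## 7. The TLS algorithm with two discount rates

The rule (3.1) makes sense in the model (1.2), with $Y=\sum_jY_j$. The following example shows that it does not satisfy the bounds of Sections 5 and 6.

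**Theorem 7.1.** *Let $T\ge2$ and $n=a=1$. There is a sequence of the form (1.2) with $J=2$, $x_t=1$, $S=2$ and $D_t\le4$ for $t\le T$, on which the rule (3.1) has $R_T\ge\sqrt T/9$.*

**Proof:** Take $\gamma_1=0$, $Y_1=1$, $\gamma_2=1-1/T$ and $Y_2=1/\sqrt T$. Let $y_t^{(j)}=(-1)^tY_j$ and $r_t^{(j)}=y_t^{(j)}-\gamma_jy_{t+1}^{(j)}$. Then $S=2$, and (1.3) gives $\sqrt{D_t}\le Y_1+Y_2\sqrt t\le2$.

By (1.3) again, the prediction before clipping is
$$-\frac{(-1)^t}{t+1}\Big(Y\cdot\mathbf 1[t\text{ even}]+Y_2\sum_{d=1}^{t-1}\gamma_2^d\Big).$$
It lies in $[-Y,Y]$, so clipping has no effect. We have $\gamma_2^d\ge1/e$ for $d<T$. Comparing with $w=0$ yields
$$R_T\ge-2\sum_{t\le T}y_t\hat y_t\ge\frac{2YY_2}e\sum_{t=2}^T\frac{t-1}{t+1}\ge\frac{2(T-1)}{3e\sqrt T}\ge\frac{\sqrt T}9.\qquad\square$$

On the same sequence, the algorithm of Theorem 6.1 has $R_T\le8\ln(1+T)$.

## 8. Lower bounds

Our lower bounds use stochastic strategies in which the comparator is the end point of a martingale. This is a known device for the square loss; see Abernethy, Agarwal, Bartlett, and Rakhlin (2009). In our constructions each random sign revises past outcomes on many time scales at once.

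Let $\xi_1,\ldots,\xi_T$ be independent uniform signs, and let the instances be non-random. For $s\le k\le T$, let $U_{s,k}\in\mathbb R$ and $\delta_k\in\mathbb R^n$ be functions of $\xi_1,\ldots,\xi_{k-1}$. Define
$$w_t=\sum_{k<t}\delta_k\xi_k,\qquad y_t=w_t\cdot x_t+\sum_{k=t}^TU_{t,k}\xi_k. \tag{8.1}$$

**Lemma 8.1.** *If each $\hat y_t$ is a function of $\xi_1,\ldots,\xi_{t-1}$, then*
$$\mathrm ER_T\ge\sum_{k=1}^T\mathrm E\Big(2\delta_k\cdot\sum_{s\le k}U_{s,k}x_s-\delta_k'A_k\delta_k\Big). \tag{8.2}$$

**Proof:** Martingale differences are orthogonal, so $\mathrm E(y_t-\hat y_t)^2\ge\sum_{k\ge t}\mathrm EU_{t,k}^2$. For the same reason, the comparator $w_{T+1}$ has
$$\mathrm E(y_t-w_{T+1}\cdot x_t)^2=\sum_{k\ge t}\mathrm E(U_{t,k}-\delta_k\cdot x_t)^2,\qquad\mathrm E\|w_{T+1}\|^2=\sum_k\mathrm E\|\delta_k\|^2.$$
Subtract and collect the terms that belong to each $k$. □

The lemma extends to randomized learners by conditioning on their random choices. We apply it first to the model (1.2).

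**Theorem 8.1.** *Fix $\gamma_j$ and $Y_j$ for $j\le J$. Let $S$ be given by (6.1), and let $H=\max_j\lceil1/(1-\gamma_j)\rceil$. For all $a\ge0$, $X>0$ and $T\ge n$ there is a stochastic strategy with the following properties. Every sequence that it generates satisfies (1.2) and $\|x_t\|\le X$, and every learning algorithm has*
$$\mathrm ER_T\ge2^{-13}S^2\,n\ln\frac{T/n+a/X^2}{H+1+a/X^2}.$$

The strategy drives all $J$ reinforcement signals with the same signs. It switches a signal off temporarily whenever its outcome is in danger of leaving $[-Y_j,Y_j]$. The proof is in Appendix A.

We now choose the discount rates so that the vectors $(\gamma_j^{t-s})_{s\le t}$ are nearly orthogonal. This gives our main result.

**Corollary 8.1.** *Let $B,X>0$, $J\ge1$, $a=X^2$ and $\rho=T/n\ge16$. Let $R^*$ be the minimax value of $R_T$ over all sequences of rank at most $J$ with $\|x_t\|\le X$ and $D_t\le B^2$ for $t\le T$. Then*
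$$2^{-19}\le\frac{R^*}{B^2\,n\ln\rho\,\min\{J,\ln\rho\}}\le66.$$
*The lower bound holds for every $a\in[0,X^2]$. It holds already for sequences of the form (1.2) with at most $J$ discount rates and $|y_t|\le B$, even if the learner sees all past reinforcement signals.*

**Proof:** Since $\rho\ge16$, we have $n\le L\le1.03\,n\ln\rho$ and $L\le T$. So (5.2) is at most $66JB^2n\ln\rho$, and (5.1) with $M=2$ is at most $2B^2L\ln(2e\rho)\le4B^2n\ln^2\rho$. This proves the upper bound.

For the lower bound put $J_0=\min\{J,\lfloor\log_{16}\rho\rfloor\}$. Then $J_0\ge1$ and $J_0\ge\frac16\min\{J,\ln\rho\}$. For $j=1,\ldots,J_0$ let
$$\gamma_j=1-4^{1-j},\qquad Y_j=\frac{2^{1-j}B}{\sqrt{3J_0}}.$$
We have $1-\gamma_i\gamma_j\ge4^{1-\min\{i,j\}}$. By (1.3), every sequence of the form (1.2) therefore satisfies
$$D_t\le\sum_{i,j}\frac{Y_iY_j}{1-\gamma_i\gamma_j}\le\frac{B^2}{3J_0}\sum_{i,j}2^{-|i-j|}\le B^2.$$
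In particular $|y_t|\le B$, because $m_{t,t}=0$.

On the other hand, $S^2=J_0B^2/3$ and $H+2\le4^{J_0}\le\sqrt\rho$. For $a\le X^2$, Theorem 8.1 gives
$$\mathrm ER_T\ge2^{-13}\cdot\frac{J_0B^2}3\cdot\frac{n\ln\rho}2\ge2^{-19}B^2n\ln\rho\,\min\{J,\ln\rho\}.\qquad\square$$

Taking $J=T$ removes the restriction on the rank. The minimax relative loss is then $\Theta(B^2n\ln^2(T/n))$.

For the average case we can match the constant of Corollary 5.2. The strategy discounts the random signs hyperbolically.

**Theorem 8.2.** *Fix $n$ and $a,X,B>0$. For all large $T$ there are non-random instances with $\|x_t\|\le X$, and random outcomes and provisional outcomes with $V_t=\mathbb R^t$ and $\mathrm ED_t\le B^2$, such that every learning algorithm has*
$$\mathrm ER_T\ge(1-o(1))\,B^2n\ln^2T.$$

**Proof:** Put
$$N=\Big\lfloor\frac Tn\Big\rfloor,\qquad\varepsilon=\frac{\ln N-2\ln\ln N}N,\qquad K=\Big\lfloor\frac N{\ln^2N}\Big\rfloor,\qquad\eta=\sum_{d=1}^K\frac1d.$$
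In trial $k=(i-1)N+p$, where $1\le i\le n$ and $1\le p\le N$, let $x_k=\alpha_pe_i$ with $\alpha_p=\sqrt{a\varepsilon(1+\varepsilon)^{p-1}}$. The remaining instances are zero. Then $e_i'A_ke_i=a(1+\varepsilon)^p$. Moreover $\alpha_p^2\le a\varepsilon e^{\varepsilon N}\le a/\ln N$, which is at most $X^2$ for large $T$.

We use (8.1) with
$$U_{s,k}=\frac{B}{\sqrt\eta\,(k-s+1)}\quad\text{if }k-s<K,\qquad U_{s,k}=0\quad\text{otherwise.}$$
The provisional outcomes are $m_{t,s}=w_s\cdot x_s+\sum_{k=s}^{t-1}U_{s,k}\xi_k$. They depend only on $\xi_1,\ldots,\xi_{t-1}$. At most $d$ pairs with $s\le t\le k$ have $k-s+1=d$. Hence
$$\mathrm ED_t=\sum_{s\le t\le k}U_{s,k}^2\le\frac{B^2}\eta\sum_{d=1}^K\frac d{d^2}=B^2.$$

For $k=(i-1)N+p$ let $b_k=e_i\cdot\sum_{s\le k}U_{s,k}x_s$ and $\delta_k=b_ke_i/(a(1+\varepsilon)^p)$. Let $\delta_k=0$ for $k>nN$. The corresponding term of (8.2) is $b_k^2/(a(1+\varepsilon)^p)\ge0$. If $p\ge K$, then $b_k\ge B\sqrt\eta\,\alpha_{p-K+1}$, so the term is at least $B^2\eta\,\varepsilon(1+\varepsilon)^{-K}$. Thus
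$$\mathrm ER_T\ge n(N-K)\,B^2\eta\,\varepsilon(1+\varepsilon)^{-K}.$$
As $T\to\infty$ we have $\varepsilon K\to0$, while $\eta$ and $(N-K)\varepsilon$ are both asymptotic to $\ln T$. □

## 9. Conclusion and open problems

We asked whether the logarithmic bounds of Forster and Warmuth follow from the accuracy of the provisional outcomes alone. They do not. For $a=X^2$ and $T\ge16n$, the optimal bound is larger by a factor of order $\min\{J,\ln(T/n)\}$, where $J$ is the rank. Sums of discounted outcomes already force this factor, and the PWS algorithm attains it.

The constants in Corollary 8.1 are far apart. The strategy of Theorem 8.2 bounds the pending error only in expectation, and we do not know the leading constant when $D_t\le B^2$ must hold on every sequence.

Our worst case lower bound uses a separate reinforcement signal for each discount rate. It would be interesting to characterize the discount functions for which a single signal forces the second logarithm.

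Finally, Lemma 4.1 uses that the relative loss is a quadratic function of the outcomes. This fails for a finite set of experts and for other loss functions. We leave open whether the same factor is the right one there.

## Appendix A: Proof of Theorem 8.1

Dividing the instances by $X$ and $a$ by $X^2$ leaves the relative loss unchanged, so we assume $X=1$. Put
$$H_j=\Big\lceil\frac1{1-\gamma_j}\Big\rceil,\qquad\sigma_j=\frac{Y_j}{22\sqrt{H_j}},\qquad Y=\sum_jY_j,\qquad\tilde S=\sum_jY_j\sqrt{H_j}.$$
Then $S\le\tilde S\le Y\sqrt H$. Let $N=\lfloor T/n\rfloor$. In trial $k=(i-1)N+p$, with $1\le i\le n$ and $1\le p\le N$, the instance is $e_i$. All later instances are zero.

*The noise.* Fix $j$ and divide the trials into consecutive windows of length $H_j$. Let $b$ be the first trial of the window that contains $k$. Set $\chi_{k,j}=1$ if
$$|\xi_b+\cdots+\xi_l|<2\sqrt{H_j}\qquad\text{for all }l\text{ with }b\le l<k,$$
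and set $\chi_{k,j}=0$ otherwise. This switch is a function of $\xi_1,\ldots,\xi_{k-1}$. Kolmogorov's maximal inequality gives
$$\mathrm P(\chi_{k,j}=0)\le\tfrac14. \tag{A.1}$$
Define
$$\eta_t^{(j)}=\sigma_j\sum_{k=t}^T\gamma_j^{k-t}\chi_{k,j}\xi_k.$$

Within a window, the sum of $\chi_{k,j}\xi_k$ over an initial segment has absolute value at most $2\sqrt{H_j}+1\le3\sqrt{H_j}$. The sum over any segment therefore has absolute value at most $6\sqrt{H_j}$.

We now apply summation by parts in each window. The window that contains $t$ contributes at most $6\sigma_j\sqrt{H_j}$ to $|\eta_t^{(j)}|$. The $l$-th window after it contributes at most $3\sigma_j\sqrt{H_j}\,\gamma_j^{(l-1)H_j}$. Since $\gamma_j^{H_j}\le1/e$,
$$|\eta_t^{(j)}|\le\Big(6+\frac3{1-1/e}\Big)\sigma_j\sqrt{H_j}\le11\sigma_j\sqrt{H_j}=\frac{Y_j}2. \tag{A.2}$$

*The comparator.* We define $\delta_k$, and with it $w_{k+1}$ in (8.1), recursively. For $k=(i-1)N+p$ let $\chi_{k,0}=1$ if $|w_k\cdot e_i|<Y/4$, and let $\chi_{k,0}=0$ otherwise. If $p>H$, put
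$$\delta_k=\frac{\tilde S\,\chi_{k,0}}{88(p+a)}\,e_i.$$
In all other trials put $\delta_k=0$.

Each step has length at most $Y/88$, and a coordinate stops moving once its absolute value reaches $Y/4$. Hence
$$|w_t\cdot x_t|\le Y/2. \tag{A.3}$$
Moreover, $\mathrm E(w_k\cdot e_i)^2\le(\tilde S/88)^2\sum_{p>H}p^{-2}\le(Y/88)^2$. By Chebyshev's inequality,
$$\mathrm P(\chi_{k,0}=0)\le\tfrac14. \tag{A.4}$$

*The examples.* For $t\le T$ let
$$y_t^{(j)}=\frac{Y_j}Y\,w_t\cdot x_t+\eta_t^{(j)},$$
and let $y_t^{(j)}=0$ for $t>T$. By (A.2) and (A.3), $|y_t^{(j)}|\le Y_j$ always holds. Define the reinforcement signals by $r_t^{(j)}=y_t^{(j)}-\gamma_jy_{t+1}^{(j)}$. Their discounted sums telescope to $y_t^{(j)}$, so (1.2) holds.

For $t\le T$,
$$r_t^{(j)}=\frac{Y_j}Y\big(w_t\cdot x_t-\gamma_jw_{t+1}\cdot x_{t+1}\big)+\sigma_j\chi_{t,j}\xi_t,$$
which is a function of $\xi_1,\ldots,\xi_t$. So everything the learner sees before predicting in trial $t$ is a function of $\xi_1,\ldots,\xi_{t-1}$. The outcomes have the form (8.1) with
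$$U_{s,k}=\sum_j\sigma_j\gamma_j^{k-s}\chi_{k,j},$$
and Lemma 8.1 applies.

*The relative loss.* Bernoulli's inequality and $(H_j-1)(1-\gamma_j)<1$ give
$$\sum_{d=0}^{H_j-1}\gamma_j^d\ge H_j-(1-\gamma_j)\frac{H_j(H_j-1)}2\ge\frac{H_j}2.$$
So for $k=(i-1)N+p$ with $p>H$,
$$e_i\cdot\sum_{s\le k}U_{s,k}x_s=\sum_j\sigma_j\chi_{k,j}\sum_{d=0}^{p-1}\gamma_j^d\ge\frac1{44}\sum_j\chi_{k,j}Y_j\sqrt{H_j}.$$
By (A.1) and (A.4), $\mathrm E(\chi_{k,0}\chi_{k,j})\ge1/2$. Also $e_i'A_ke_i=p+a$. The $k$-th term of (8.2) is therefore at least
$$2\cdot\frac{\tilde S}{88(p+a)}\cdot\frac{\tilde S}{88}-\frac{\tilde S^2}{88^2(p+a)}=\frac{\tilde S^2}{88^2(p+a)}\ge\frac{2^{-13}S^2}{p+a}.$$
All other terms are zero. Finally,
$$\sum_{p=H+1}^N\frac1{p+a}\ge\ln\frac{N+1+a}{H+1+a}\ge\ln\frac{T/n+a}{H+1+a},$$
and this also holds when the sum is empty. Summing over the $n$ coordinates proves the theorem. □
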